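\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{asm}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{exm}{Example}

\let\P\relax
\DeclareMathOperator{\P}{P}
\DeclareMathOperator{\E}{E}
\newcommand{\safe}{\textnormal{safe}}
\newcommand{\risky}{\textnormal{risky}}
\newcommand{\neutral}{\textnormal{neutral}}
\newcommand{\good}{\textnormal{good}}
\newcommand{\bad}{\textnormal{bad}}
\newcommand{\Pbar}{\overline{\P}}
\newcommand{\Lbar}{\overline{L}}
\newcommand{\fbar}{\overline{f}}
\newcommand{\Nlow}{\underline{N}}
\newcommand{\one}{\mathbf{1}}

\title{Who Should Choose the Algorithm?\\ Free Choice under Recommendation-Dependent Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision-maker who is blamed for mistakes that go against an algorithm's advice follows that advice too often. The designer of the algorithm may know neither how strong this force is nor how the decision-maker's information relates to the machine's. We ask whether a decision-maker who knows both should choose the algorithm herself, even though she will use the choice partly to avoid blame. In the model of McLaughlin and Spiess, we show that free choice keeps the worst-case guarantee of their minimax triage algorithm. For every continuous distribution of recommendation dependence, we then determine the exact share that free choice secures of the further gain available to an informed designer bound by the same guarantee. If the distribution has a decreasing density, this share is at least $3/4$ against a designer who knows the joint distribution of all signals, and at least $1/2$ against one who also observes preferences. Both constants are sharp, whereas every single algorithm has share zero. Our main result is that free choice is optimal: under mild conditions on the training data, no mechanism without transfers guarantees a larger share.
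\end{abstract}

\section{Introduction}

Hospitals and courts that adopt a recommendation algorithm have to decide who configures it. A hospital can issue the same alerts to every doctor, offer a few approved settings, or let each doctor determine when the system speaks and what it says. The doctor may know best which alerts would add to her own judgment. But if she is held responsible for mistakes that go against an alert, she may also switch off useful alerts to protect herself. In this article, we ask how much control over the algorithm she should have.

We work in the model of \citet{ms22}. A principal supplies an algorithm that recommends a safe action, recommends a risky action, or stays silent. An agent combines this message with private information, and suffers an extra loss when she overrides a recommendation and turns out to be wrong. The best algorithm depends on the size of this extra loss and on the joint distribution of human and machine signals. For a principal who knows neither, and only has data on unassisted decisions, \citet{ms22} show that a triage algorithm is minimax optimal.

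Triage is tailored to an agent who knows nothing beyond what her past decisions reveal. With other agents, it can miss all of the additional gain that a better algorithm would deliver. Yet the agent knows her own preferences, and in the baseline version of the model she also knows the joint distribution. We therefore let the principal offer a menu of algorithms. The largest menu, which we call \emph{free choice}, contains all of them.

We first show that free choice gives up nothing in the worst case and can secure much more. We compare it to two informed principals who must also respect the triage guarantee. The first knows the joint distribution, and the second also observes the agent's degree of recommendation dependence. If that degree has a decreasing density, free choice obtains at least three quarters of the first principal's gain and at least half of the second's. We give the exact shares for every continuous distribution.

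The informed principals do better because they can bundle. They tie an alert that exposes the doctor to blame to another one that she wants, so that she accepts both. It is natural to hope that training data, usage requirements, or randomized restrictions could recover part of this advantage. Our main result is that they cannot. For any training distribution that meets mild conditions, no menu guarantees a larger share of either benchmark than free choice. The same menu is thus optimal for both benchmarks and for every continuous distribution of preferences.

Our work relates to the robust design of algorithmic assistance. Triage goes back to \citet{raghu}. \citet{ms22,ms24} and \citet{guospiess} select one algorithm to optimize a worst case, without consulting the human. \citet{dai} study a physician who decides whether to use a given algorithm under liability, \citet{xu} studies the design of information for a misaligned agent, and \citet{dietvorst} find that people are more willing to use algorithms whose output they can adjust.

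We also build on the theory of delegation \citep{holmstrom,alonso,amador}. Conditions for the exact optimality of full discretion are well known when the payoffs of the alternatives are known \citep{kartik,kolotilin}, and part (i) of our Proposition~\ref{prop:constants} is a condition of that kind. Our use of convex envelopes follows the link between delegation and persuasion in \citet{kolotilin}. \citet{kleinberg} and \citet{khodabakhsh} prove approximation guarantees for threshold restrictions in other delegation problems. \citet{guoshmaya} and \citet{he} study minimax regret and obtain mechanisms that restrict the agent at random. Our principal differs in that he does not know the payoff of any given algorithm, either to himself or to the agent. Relative to this work, our contributions are the exact guarantees for free choice and the proof that no restriction improves on them.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:guarantee} derives the guarantees, and Section~\ref{sec:optimal} shows that they are the best possible. Section~\ref{sec:practice} discusses implementation, and Section~\ref{sec:conclusion} concludes. Proofs are in the appendix.

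\section{A Model of Choosing Algorithms}\label{sec:model}

We begin with the setting of \citet{ms22}. A case consists of an outcome $Y\in\{\good,\bad\}$, a machine signal $X_m$ in a standard Borel space, and a human signal $X_h$, with joint distribution $\P$. We let $X_h$ take any finite number of values. An algorithm maps $X_m$, possibly at random, to a message $R\in\{\risky,\neutral,\safe\}$. The agent knows the algorithm, observes $(X_h,R)$, and takes an action $A\in\{\risky,\safe\}$. The principal's loss is
\[
\ell(y,a)=c_I\,\one(y{=}\good,a{=}\safe)+c_{II}\,\one(y{=}\bad,a{=}\risky),
\]
with $c_I,c_{II}>0$. The agent's loss is $\ell^*=\ell+\theta\,\delta$, where
\[
\delta(y,a,r)=\delta_I\,\one(y{=}\good,a{=}\safe,r{=}\risky)+\delta_{II}\,\one(y{=}\bad,a{=}\risky,r{=}\safe)
\]
and $\delta_I,\delta_{II}>0$. In their notation, $(\Delta_I,\Delta_{II})=\theta\cdot(\delta_I,\delta_{II})$. The agent's \emph{type} $\theta>0$ is her degree of recommendation dependence. It is independent of the case and has a continuous distribution function $G$. We write $\E_G$ for averages over types.

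The unassisted decision $A_0$ minimizes $\E[\ell(Y,a)|X_h]$, with ties resolved toward $\risky$. The principal knows only the distribution $\Pbar$ of $(Y,X_m,A_0)$, and $\mathcal P(\Pbar)$ is the set of distributions $\P$ consistent with it. The \emph{triage algorithm} $\fbar$ recommends the best action given $X_m$ where this action is strictly better than $A_0$ given $X_m$, and is neutral elsewhere. For every type and every $\P\in\mathcal P(\Pbar)$, it keeps expected loss at or below
\[
\Lbar=\E\Big[\min\big\{\E[\ell(Y,A_0)|X_m],\ \E[\ell(Y,\risky)|X_m],\ \E[\ell(Y,\safe)|X_m]\big\}\Big].
\]
Indeed, the agent could follow every recommendation and use $A_0$ otherwise. This gives her expected loss $\Lbar$, and $\ell\le\ell^*$. The bound $\Lbar$ is no larger than the loss of the human alone or the machine alone.

We add a stage in which the algorithm is chosen. An \emph{option} is a lottery over algorithms, whose realization is disclosed to the agent. A \emph{menu} is a nonempty set of options.
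\begin{enumerate}
\item The principal offers a menu $M$, which may depend on $\Pbar$, $G$, and the cost parameters.
\item The agent, who knows $\P$ and $\theta$, picks an option from $M$.\footnote{She picks before seeing the case. Otherwise she could request the algorithm that is first best for her realized $X_h$, which would amount to giving the machine her private signal.}
\item The case is drawn, the algorithm sends its message, and the agent acts.
\end{enumerate}
Any mechanism without transfers that selects an algorithm by communicating with the agent before deployment reduces to a menu: list the lottery induced by each of her strategies. We consider menus in which her optimum is attained, and allow her to break ties arbitrarily. \emph{Free choice} is the menu $F$ of all options.\footnote{Her optimum in $F$ exists. There are finitely many deterministic response rules $a(X_h,R)$, and the best algorithm for each is found pointwise in $X_m$.}

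A \emph{plan} is an option together with a response rule. Its \emph{gain} is $\gamma=\Lbar-\E[\ell(Y,A)]$, and its \emph{exposure} is $e=\E[\delta(Y,A,R)]\ge0$. The principal cares about $\gamma$, while the agent maximizes the \emph{perceived gain} $\gamma-\theta e$. We write $W_M(\theta)$ for her maximal perceived gain from $M$, and $N_M(\theta)$ for the gain of the plan she picks. Both depend on $\P$, and $N_M\ge W_M$. We set $\Nlow_M=\inf_\theta N_M(\theta)$.

A menu is \emph{reliable} at $\P$ if $\Nlow_M\ge0$, so that it keeps the triage guarantee for every type. Any menu that lets the agent fall back on $\fbar$ is reliable. Our two benchmarks are
\[
B(\P)=\sup_{M\text{ reliable at }\P}\E_G[N_M(\theta)],
\qquad
B^+(\P)=\E_G\Big[\sup_{M\text{ reliable at }\P}N_M(\theta)\Big].
\]
The first belongs to a principal who knows $\P$, and the second to one who also observes $\theta$. Clearly $0\le B\le B^+$. A menu \emph{guarantees the share} $\alpha\ge0$ of $B$ if
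\[
\E_G[N_M(\theta)]\ge\alpha\,B(\P)\qquad\text{for all }\P\in\mathcal P(\Pbar),
\]
and likewise for $B^+$.

\section{Guarantees from Free Choice}\label{sec:guarantee}

Free choice maximizes perceived gains, which are not what the principal cares about. An envelope argument in the style of \citet{milgrom} connects the two. Let $S(u)=\Pr(\theta u\le1)$ for $u\ge0$, so that $S(0)=1$ and $S(u)=G(1/u)$ otherwise.

\begin{prop}[Perceived and actual gains]\label{prop:envelope}
For every $\P$ and every menu $M$, the function $N_M$ is nonincreasing, and there is a finite measure $\nu_M$ on $(0,\infty)$ such that
\[
W_M(\theta)=\Nlow_M+\int(1-\theta u)_+\,\nu_M(du),
\qquad
\E_G[N_M(\theta)]=\Nlow_M+\int S(u)\,\nu_M(du).
\]
\end{prop}

The agent thus acts as if she faced separate alerts, each carrying $u$ units of exposure per unit of gain, and kept those with $\theta u\le1$.

This suggests a simple auxiliary problem. A \emph{portfolio} is a finite list $(m_k,u_k)_{k\le K}$ with $m_k>0$, $\sum_k m_k=1$, and $u_k\ge0$, in which alert $k$ has gain $m_k$ and exposure $m_ku_k$. If the agent selects alerts one by one, the average gain is
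\[
\Phi=\sum_k m_kS(u_k).
\]
If she must take all or none, it is $S(\bar u)$, where $\bar u=\sum_k m_ku_k$. If the principal observes $\theta$ and offers the largest bundle she accepts, the gain is
\begin{equation}\label{eq:kappa}
\kappa(\theta)=\max\Big\{\sum_k m_ks_k:\ s\in[0,1]^K,\ \sum_k m_ks_k(1-\theta u_k)\ge0\Big\}.
\end{equation}
Taking infima over portfolios for which the denominator is positive, we define
\[
\rho(G)=\inf\frac{\Phi}{S(\bar u)},
\qquad
\sigma(G)=\inf\frac{\Phi}{\E_G[\kappa(\theta)]}.
\]
Equivalently, $\rho(G)=\inf_{u:\,S(u)>0}\check S(u)/S(u)$, where $\check S$ is the largest convex function below $S$ on $[0,\infty)$. These two numbers bound the cost of free choice in the full model.

\begin{prop}[Guarantees from free choice]\label{prop:guarantee}
For every $\P$, free choice is reliable, and the following hold.
\begin{enumerate}
\item[(i)] For every reliable menu $M$, every $\theta$, and every $\lambda\in(0,1)$,
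\[
N_F(\theta)\ge\Nlow_M
\qquad\text{and}\qquad
N_F(\lambda\theta)\ge(1-\lambda)N_M(\theta).
\]
\item[(ii)] For every menu $M$,
\[
\E_G[N_F]\ge\rho(G)\E_G[N_M]+(1-\rho(G))\,\Nlow_M.
\]
In particular, $\E_G[N_F]\ge\rho(G)\,B(\P)$.
\item[(iii)] $\E_G[N_F]\ge\sigma(G)\,B^+(\P)$.
\end{enumerate}
\end{prop}

Part (i) does not involve $G$. By its first inequality, free choice matches the best worst-case guarantee of a principal who knows $\P$. By its second, each agent delivers at least half of what a fully informed principal could reliably obtain from an agent who is twice as recommendation-dependent. Parts (ii) and (iii) give universal constants under shape restrictions on $G$.

\begin{prop}[Sharp constants]\label{prop:constants}
\leavevmode
\begin{enumerate}
\item[(i)] $\rho(G)=1$ if and only if $1/\theta$ has a nonincreasing density on $(0,\infty)$. In this case, free choice maximizes the average gain over all menus, reliable or not, at every $\P$.
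\item[(ii)] If $\theta$ has a nonincreasing density on $(0,\infty)$, then $\rho(G)\ge3/4$ and $\sigma(G)\ge1/2$. Both hold with equality if $\theta$ is uniform on $(0,1)$.
\end{enumerate}
\end{prop}

Part (ii) covers populations in which weak dependence is more common than strong dependence. It puts no bound on the level of dependence. Some dispersion is needed, however. If $\theta$ is uniform on $(a,1)$ with $0<a<1$, the portfolio with $m=(1-a,a)$ and $u=(0,1/a)$ shows that $\rho(G)\le1-a$.

In particular problems, free choice can do much better than its guarantee.

\begin{exm}[Uniform signals]
In the running example of \citet{ms22}, $X_h$ and $X_m$ are independent and uniform on $[0,1]$, and $Y=\bad$ when $X_h+X_m\ge1$. Let $c_I=c_{II}=\delta_I=\delta_{II}=1$ and $z=\theta/(2+\theta)$. Suppose that the agent sets the two cutoffs on $X_m$ that separate the three messages. (Her optimum exists although $X_h$ is continuous.)

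An interval of length $x$ contributes loss $x^2/4$ if it is neutral. If it carries a recommendation, it contributes $(1+z)x^2/4$ for the agent and $(1+z^2)x^2/4$ for the principal. The agent therefore gives each recommendation with probability $1/(3+z)$, while a fully informed principal would choose $1/(3+z^2)$. Triage uses $1/4$. Relative to the principal's preferred cutoffs, the proportional excess losses from the agent's choice and from triage are, respectively,
\[
\frac{2z^2(1-z)^2}{(3+z)^2(1+z^2)}\le\frac1{72}
\qquad\text{and}\qquad
\frac{(1-z^2)^2}{8(1+z^2)},
\]
where the latter tends to $1/8$ as $\theta\to0$. The agent asks for too much silence, but at little cost.
\end{exm}

\section{Optimality of Free Choice}\label{sec:optimal}

Free choice uses neither the training data nor the distribution of types. We now show that a principal who uses both cannot guarantee more.

\begin{asm}[Training data]\label{asm:data}
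The distribution $\Pbar$ satisfies the following.
\begin{enumerate}
\item[(a)] Almost surely, $\Pbar(Y{=}\bad|X_m,A_0)\in(0,1)$ and $\E[\ell(Y,A_0)|X_m]\le\E[\ell(Y,A_0^\dagger)|X_m]$, where $A_0^\dagger$ is the opposite of $A_0$.
\item[(b)] $X_m$ has no atoms.
\item[(c)] $A_0$ has strictly lower expected loss than both constant actions. This holds overall, and also conditional on $X_m=x$ for all $x$ in some set of positive probability.
\end{enumerate}
\end{asm}

Part (a) is the condition under which \citet[Proposition~7]{ms22} prove that triage is minimax optimal. Part (b) says that the machine's features are rich, and part (c) says that the human has something to contribute.

\begin{prop}[Free choice is optimal]\label{prop:optimal}
Fix any continuous $G$ and any $\Pbar$ that satisfies Assumption~\ref{asm:data}.
\begin{enumerate}
\item[(i)] The largest share of $B$ that any menu guarantees is $\rho(G)$, and the largest share of $B^+$ is $\sigma(G)$. Free choice attains both.
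\item[(ii)] No finite menu guarantees a positive share of either benchmark. In particular, neither triage nor any other single algorithm does.
\end{enumerate}
\end{prop}

Together with Proposition~\ref{prop:constants}, this also shows that free choice is the best menu at every $\P\in\mathcal P(\Pbar)$ if and only if $1/\theta$ has a nonincreasing density.

To see why restrictions fail, note that a menu can push an unwanted alert on the agent only by making silence expensive on the cases where that alert applies. The principal does not know which cases these are. We construct a long chain of groups of cases and place the alert in one of them, in a way that leaves $\Pbar$ unchanged. The agent is nearly indifferent to recommendations in earlier groups, and dislikes them in later ones. The amounts that the menu charges for silence along the chain then add up to little more than the value of all alerts. At a typical position the charge is negligible, and the agent unbundles.

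The same construction explains why we require the benchmarks to be reliable.

\begin{rem}[Unreliable benchmarks]\label{rem:mandate}
Under Assumption~\ref{asm:data}, if $\E_G[\theta]<\infty$, then no menu guarantees a positive share of $\sup_M\E_G[N_M]$, where the supremum is over all menus.
\end{rem}

\section{Implementation and Extensions}\label{sec:practice}

The proof of Proposition~\ref{prop:guarantee} applies unchanged when the principal and both benchmarks are confined to a class of options that contains $\fbar$, such as a class of interpretable rules. When signals are conditionally independent, a very small class is already as good as free choice.

\begin{prop}[Two cutoffs suffice]\label{prop:cutoffs}
Suppose that $X_h$ and $X_m$ are independent given $Y$. Consider the menu of algorithms that divide the values of $\P(Y{=}\bad|X_m)$ into at most three intervals and assign a message to each. This menu is reliable and has the same average gain as free choice.
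\end{prop}

An agent may know $\P$ only approximately, or may not optimize exactly. Small errors have a small effect on the average gain, even if they all go against the principal.

\begin{prop}[Imperfect choice]\label{prop:approx}
Suppose that $\theta$ has a nonincreasing density on $(0,\infty)$ and that $0<\varepsilon<\E_G[N_F]$. If every type picks a plan with perceived gain at least $W_F(\theta)-\varepsilon$, then the average gain is at least $\E_G[N_F]-2\sqrt{\varepsilon\E_G[N_F]}$.
\end{prop}

Finally, \citet[Proposition~4]{ms22} show that a better-informed agent can make worse decisions. Better information enlarges the agent's set of plans, just as a larger menu does, so our argument also bounds this effect.

\begin{prop}[Better-informed agents]\label{prop:info}
Fix an algorithm. Let $L(\theta)$ and $L'(\theta)$ be the principal's expected losses when the agent observes $X_h$ and a finite refinement of $X_h$, respectively. Then
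\[
\E_G[L']\le\rho(G)\E_G[L]+(1-\rho(G))\sup_\theta L(\theta).
\]
\end{prop}

In particular, more information never hurts on average if $1/\theta$ has a nonincreasing density.

\section{Conclusion}\label{sec:conclusion}

A recommendation-dependent decision-maker configures an algorithm partly to protect herself. Even so, a designer who only has data on her unassisted decisions can guarantee no larger share of the attainable gain than by letting her choose freely. Doing so preserves the triage guarantee, and it secures a constant share of the remaining gain whenever recommendation dependence has a decreasing density.

Two limitations point to further work. First, our agent can evaluate algorithms at least approximately. When she has to learn their performance, smaller menus may have an advantage. Second, our principal deals with one agent and commits before deployment. He could do better if he could make continued access depend on observed outcomes, or compare the choices of agents known to share the same $\P$.

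\begin{thebibliography}{99}

\bibitem[Alonso and Matouschek(2008)]{alonso}
Alonso, Ricardo and Niko Matouschek (2008). Optimal delegation. \emph{Review of Economic Studies}, 75(1):259--293.

\bibitem[Amador and Bagwell(2013)]{amador}
Amador, Manuel and Kyle Bagwell (2013). The theory of optimal delegation with an application to tariff caps. \emph{Econometrica}, 81(4):1541--1599.

\bibitem[Dai and Singh(2025)]{dai}
Dai, Tinglong and Shubhranshu Singh (2025). Artificial intelligence on call: The physician's decision of whether to use AI in clinical practice. \emph{Journal of Marketing Research}.

\bibitem[Dietvorst, Simmons, and Massey(2018)]{dietvorst}
Dietvorst, Berkeley J., Joseph P. Simmons, and Cade Massey (2018). Overcoming algorithm aversion: People will use imperfect algorithms if they can (even slightly) modify them. \emph{Management Science}, 64(3):1155--1170.

\bibitem[Guo and Shmaya(2023)]{guoshmaya}
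Guo, Yingni and Eran Shmaya (2023). Regret-minimizing project choice. \emph{Econometrica}, 91(5):1567--1593.

\bibitem[Guo and Spiess(2026)]{guospiess}
Guo, Yifan and Jann Spiess (2026). Algorithmic feature highlighting for human--AI decision-making. arXiv:2604.22236.

\bibitem[He et~al.(2026)]{he}
He, Wei, Fei Li, Jiangtao Li, Terrence McGovern, Jan Benedikt Napp, Hanqing Ye, and Wenjun Zheng (2026). Delegation without priors. arXiv:2609.35156.

\bibitem[Holmstr\"om(1984)]{holmstrom}
Holmstr\"om, Bengt (1984). On the theory of delegation. In \emph{Bayesian Models in Economic Theory}. North-Holland.

\bibitem[Kartik, Kleiner, and Van Weelden(2021)]{kartik}
Kartik, Navin, Andreas Kleiner, and Richard Van Weelden (2021). Delegation in veto bargaining. \emph{American Economic Review}, 111(12):4046--4087.

\bibitem[Khodabakhsh, Pountourakis, and Taggart(2024)]{khodabakhsh}
Khodabakhsh, Ali, Emmanouil Pountourakis, and Samuel Taggart (2024). Simple delegated choice. arXiv:2406.16343.

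\bibitem[Kleinberg and Kleinberg(2018)]{kleinberg}
Kleinberg, Jon and Robert Kleinberg (2018). Delegated search approximates efficient search. In \emph{Proceedings of the 2018 ACM Conference on Economics and Computation}.

\bibitem[Kolotilin and Zapechelnyuk(2019)]{kolotilin}
Kolotilin, Anton and Andriy Zapechelnyuk (2019). Persuasion meets delegation. arXiv:1902.02628.

\bibitem[McLaughlin and Spiess(2022)]{ms22}
McLaughlin, Bryce and Jann Spiess (2022). Algorithmic assistance with recommendation-dependent preferences. arXiv:2208.07626, version of October 2025.

\bibitem[McLaughlin and Spiess(2024)]{ms24}
McLaughlin, Bryce and Jann Spiess (2024). Designing algorithmic recommendations to achieve human--AI complementarity. arXiv:2405.01484, version of November 2026.

\bibitem[Milgrom and Segal(2002)]{milgrom}
Milgrom, Paul and Ilya Segal (2002). Envelope theorems for arbitrary choice sets. \emph{Econometrica}, 70(2):583--601.

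\bibitem[Raghu et~al.(2019)]{raghu}
Raghu, Maithra, Katy Blumer, Greg Corrado, Jon Kleinberg, Ziad Obermeyer, and Sendhil Mullainathan (2019). The algorithmic automation problem: Prediction, triage, and human effort. arXiv:1903.12220.

\bibitem[Williamson(1956)]{williamson}
Williamson, Richard E. (1956). Multiply monotone functions and their Laplace transforms. \emph{Duke Mathematical Journal}, 23(2):189--207.

\bibitem[Xu(2024)]{xu}
Xu, Ruqing (2024). Persuasion, delegation, and private information in algorithm-assisted decisions. arXiv:2402.09384.

\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:envelope}]
For $t>0$, let $\Psi(t)=tW_M(1/t)=\max(t\gamma-e)$, where the maximum is over plans. This function is convex, and $N_M(1/t)$ is a subgradient at $t$. Hence $t\mapsto N_M(1/t)$ is nondecreasing.

Gains are bounded and exposures are nonnegative. Moreover, every menu admits a plan with $e=0$, since the agent can follow all recommendations. Therefore $\Psi(0+)=0$ and $\Psi(t)=\int_0^tN_M(1/v)\,dv$.

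Let $\nu_M$ be the finite measure with $N_M(1/v)=\Nlow_M+\nu_M((0,v])$ for all but countably many $v$. Then $\Psi(t)=t\Nlow_M+\int(t-u)_+\,\nu_M(du)$, which gives the first formula. The second follows from Fubini's theorem and the continuity of $G$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:guarantee}]
Free choice contains $\fbar$, so it is reliable. For every menu $M$, Proposition~\ref{prop:envelope} gives $N_F\ge W_F\ge W_M\ge\Nlow_M$.

\emph{Part (i).} The first inequality was just shown. Let $(\gamma,e)$ describe the plan that type $\theta$ picks from a reliable menu $M$. Then $\gamma-\theta e=W_M(\theta)\ge0$, so
\begin{equation}\label{eq:pointwise}
N_F(\lambda\theta)\ge W_F(\lambda\theta)\ge\gamma-\lambda\theta e\ge(1-\lambda)N_M(\theta).
\end{equation}

\emph{Part (ii).} We have $0\le\check S\le S$, and $S(u)\to0$ as $u\to\infty$. Also $\check S(0+)=1$: if $S\ge1-\varepsilon$ on $[0,v]$, then the affine function $(1-\varepsilon)(1-u/v)$ lies below $S$. Let $\mu$ be the second derivative of $\check S$, as a measure on $(0,\infty)$. Integrating twice gives the representation of \citet{williamson},
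\[
\check S(u)=\int(t-u)_+\,\mu(dt),\qquad\int t\,\mu(dt)=1.
\]
Let $1/\tilde\theta$ have distribution $t\,\mu(dt)$. Then $\check S(u)=\E[(1-\tilde\theta u)_+]$, so Proposition~\ref{prop:envelope} yields $\E[W_M(\tilde\theta)]=\Nlow_M+\int\check S\,d\nu_M$. Since $\rho(G)S\le\check S\le S$, every menu satisfies
\begin{equation}\label{eq:sandwich}
\rho(G)\E_G[N_M]+(1-\rho(G))\Nlow_M\ \le\ \E[W_M(\tilde\theta)]\ \le\ \E_G[N_M].
\end{equation}
Apply the right inequality to $F$ and the left one to $M$, and use $W_F\ge W_M$.

\emph{Part (iii).} Linear programming duality in \eqref{eq:kappa}, with the multiplier written as $\lambda/(1-\lambda)$, gives
\begin{equation}\label{eq:dual}
\kappa(\theta)=\inf_{0<\lambda<1}\frac1{1-\lambda}\sum_k m_k(1-\lambda\theta u_k)_+.
\end{equation}
Let $\nu$ be $\nu_F$ plus an atom of size $\Nlow_F\ge0$ at zero, and let $c$ be its total mass. Then $W_F(\theta)=\int(1-\theta u)_+\,d\nu$ and $\E_G[N_F]=\int S\,d\nu$. If $c=0$, then $B^+=0$ by \eqref{eq:pointwise}.

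Otherwise, fix $\varepsilon>0$. Since $S$ is continuous and vanishes at infinity, there is a finite grid containing zero such that rounding $u$ down to the grid raises $S(u)$ by at most $\varepsilon$. Rounding turns $\nu/c$ into a portfolio with
\[
c\,\Phi\le\E_G[N_F]+c\varepsilon,
\qquad
W_F(\theta)\le c\sum_k m_k(1-\theta u_k)_+\quad\text{for all }\theta.
\]
By \eqref{eq:pointwise} and \eqref{eq:dual}, every reliable $M$ has $N_M(\theta)\le c\,\kappa(\theta)$. Hence
\[
\sigma(G)B^+\le c\,\sigma(G)\E_G[\kappa]\le c\,\Phi\le\E_G[N_F]+c\varepsilon.
\]
Let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:constants}]
\emph{Part (i).} We have $\rho(G)=1$ exactly when $S$ is convex. Since $S$ is the continuous survival function of $1/\theta$, this means that $1/\theta$ has a nonincreasing density. The last claim follows from Proposition~\ref{prop:guarantee}(ii).

\emph{Part (ii).} Here $G$ is concave with $G(0)=0$. The function $C(u)=\E_G[(1-\theta u/2)_+]$ is convex, with $C(0)=1$ and $C(u)=\int_0^1G(2v/u)\,dv$ for $u>0$. Jensen's inequality gives $C\le S$. Concavity and monotonicity give $G(2v/u)\ge\min\{2v,1\}\,G(1/u)$, so $C\ge\frac34S$. Thus $\rho(G)\ge3/4$. Setting $\lambda=1/2$ in \eqref{eq:dual} gives $\E_G[\kappa]\le2\sum_k m_kC(u_k)\le2\Phi$, so $\sigma(G)\ge1/2$.

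For the uniform distribution, $S(u)=\min\{1,1/u\}$. The portfolio with $m=(1/2,1/2)$ and $u=(0,2)$ has $\Phi=3/4$ and $S(\bar u)=1$. For $\sigma$, we take $m_k=1/K$ and $u_k=k$, the usual extremal sequence in Hardy's inequality for harmonic means. The bundle of the first $k$ alerts is feasible in \eqref{eq:kappa} when $\theta\le2/(k+1)$. Therefore
\[
\frac{\Phi}{\E_G[\kappa]}\le\frac{\sum_{k\le K}1/k}{\sum_{k\le K}2/(k+1)}\longrightarrow\frac12
\qquad\text{as }K\to\infty.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:optimal}]
By Proposition~\ref{prop:guarantee}, only the impossibility claims remain. We fix a portfolio and an integer $n\ge2$, and embed the portfolio in distributions consistent with $\Pbar$.

\medskip\noindent\emph{Step 1: Construction.}
Define the \emph{weights} of an event $H$ at $x$ as the pair
\[
\big(c_I\P(Y{=}\good,H|X_m{=}x),\ c_{II}\P(Y{=}\bad,H|X_m{=}x)\big).
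\]
The first entry is the loss from taking the safe action on $H$, and the second is the loss from the risky action. Let $(g_a(x),b_a(x))$ be the weights of $\{A_0=a\}$. To specify some $\P\in\mathcal P(\Pbar)$, it suffices to split these two pairs into finitely many nonnegative pairs, one for each value of $X_h$. After integrating over $x$, a value taken from $a=\risky$ must have its first weight at least as large as its second. A value taken from $a=\safe$ must have its first weight strictly smaller.

By Assumption~\ref{asm:data}(a) and (c), there are $\varepsilon_0>0$ and a set $T$ of positive probability on which
\[
b_\risky,\quad g_\safe,\quad g_\risky-b_\risky,\quad b_\safe-g_\safe
\]
are all at least $\varepsilon_0$. By (b) and (c), we can shrink $T$ so that $A_0$ remains strictly better than both constant actions on average over the complement of $T$. Off $T$, we let $X_h$ reveal only $A_0$ and the fact that $X_m\notin T$.

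Partition $T$ into \emph{contexts} $T_{ki}$, for $k\le K$ and $i\le n$, of equal probability $\pi$. Let $\chi:T\to\{-1,+1\}$ split each context into equally likely halves. On $T$, the signal $X_h$ reveals the context. Write $d_I=\delta_I/c_I$ and $d_{II}=\delta_{II}/c_{II}$. Within $T_{ki}$, the signal takes values of up to three kinds, described in terms of small constants $\tau,\eta>0$.
\begin{itemize}
\item Two \emph{confident} values have the constant weights
\[
2\tau m_k\Big(\frac{u_k}{d_{II}}+n,\ \frac{u_k}{d_{II}}\Big)
\qquad\text{and}\qquad
2\tau m_k\Big(\frac{u_k}{d_I},\ \frac{u_k}{d_I}+n\Big).
\]
The first is taken from $a=\risky$ and the second from $a=\safe$.
\item Two \emph{keyed} values $h\in\{-1,+1\}$ have weights $(\tau m_k,0)$ where $\chi(x)=h$, and $(0,\tau m_k)$ where $\chi(x)=-h$. Each has equal integrated weights, and both are taken from $a=\risky$.
\item Four \emph{filler} values absorb the rest. The remainder $(g,b)$ of the pair for $a=\risky$ is split into $((1+\eta)b,\,b)$ and $(g-(1+\eta)b,\,0)$. The remainder $(g,b)$ for $a=\safe$ is split into $(g,\,(1+\eta)g)$ and $(0,\,b-(1+\eta)g)$.
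\end{itemize}
Choose $\tau$ so that, in every context, the confident and keyed weights sum to at most $\varepsilon_0/2$ in each coordinate. Then choose $\eta$ so that
\[
\eta(c_I+c_{II})<\frac{\varepsilon_0}{2},
\qquad
\eta(c_I+c_{II})Kn\le\frac{\tau}{n},
\qquad
\eta\le\frac{\min\{d_I,d_{II}\}}{n}.
\]
All filler weights other than the displayed zeros are then strictly positive.

A context is \emph{blank} if it has only fillers, \emph{costly} if it has confident values and fillers, and \emph{active} if it has all three kinds. Every assignment of these states to contexts defines a member of $\mathcal P(\Pbar)$. Under $\P_\emptyset$, all contexts are blank. For $j\in\{1,\dots,n\}^K$, let $\P_j$ make $T_{ki}$ blank for $i<j_k$, active for $i=j_k$, and costly for $i>j_k$.

\medskip\noindent\emph{Step 2: Payoffs.}
From now on, we measure all gains in units of $\tau\pi$. Fix a type $\theta$ and an option $o$, and let the agent respond optimally. Put
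\[
s_{ki}(o)=2\P(R\ne\neutral|X_m\in T_{ki}),
\]
which does not depend on the states of the contexts. The agent optimizes separately for each value of $X_h$. Her actual and perceived gains are therefore sums of the contributions below. On $T$, the minimum defining $\Lbar$ is attained by $A_0$, so contributions there are measured against $A_0$. Each perceived contribution is at most the actual one.

(a) \emph{Off $T$.} Given $X_m$, the decision is a mixture of $A_0$, $A_0^\dagger$, and the constant actions. By Assumption~\ref{asm:data}(a), the actual contribution is at most zero. The perceived contribution, which we call $w(o)$, does not depend on the states of the contexts. Both are zero if $o$ agrees with $\fbar$ off $T$.

(b) \emph{Fillers.} For each filler value, $A_0$ is optimal at every $x$. Following all recommendations on filler values costs at most $\eta(c_I+c_{II})Kn/\tau\le1/n$ in total. The total actual and perceived contributions thus lie in $[-1/n,0]$, and they vanish if $o$ is almost surely neutral on $T$. If it is not, and $\theta>1/n$, then the actual contribution is strictly negative. Indeed, $\theta d_{II}>\eta$, so the agent follows a safe recommendation at the value with weights $((1+\eta)b,b)$. The same holds symmetrically for a risky recommendation.

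(c) \emph{Confident values in $T_{ki}$.} A recommendation contradicts $A_0$ at exactly one of the two values. Per unit of conditional probability of the recommendation, following it there adds loss $2m_kn$, while overriding it adds the penalty $2m_k\theta u_k$. The perceived contribution is therefore
\[
-m_k\,s_{ki}(o)\min\{\theta u_k,n\}.
\]
The actual contribution is at most zero, and it equals zero if $\theta u_k<n$.

(d) \emph{Keyed values in $T_{ki}$.} The baseline loss is $m_k$. For the realized algorithm, let $f_r^\pm=\P(R=r,\chi(X_m)=\pm1|X_m\in T_{ki})$. Any response has loss at least $2m_k\sum_r\min\{f_r^+,f_r^-\}$. Averaging over the lottery, the actual contribution is at most
\begin{equation}\label{eq:keyed}
m_k\,\E\Big[\sum_r|f_r^+-f_r^-|\Big]\le m_k\min\{s_{ki}(o),1\}.
\end{equation}
Here we used $\sum_r(f_r^+-f_r^-)=0$ to bound the neutral term by the other two. The perceived contribution is at least zero, since following all recommendations and otherwise choosing $\risky$ has loss $m_k$ and no exposure.

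Suppose in particular that, within $T_{ki}$, the option sends $\safe$ with probability $s$ where $\chi=1$ and is otherwise neutral. At keyed values, that recommendation reveals $Y$. The bound is then attained without exposure, and both contributions equal $m_ks$.

\medskip\noindent\emph{Step 3: The informed principals can bundle.}
Fix $j$. For $s\in[0,1]^K$, let $f_s$ agree with $\fbar$, except that it sends $\safe$ with probability $s_k$ on $T_{kj_k}\cap\{\chi=1\}$ for each $k$. The menu $\{\fbar,f_s\}$ is reliable. Since $\fbar$ is neutral on $T$, its perceived gain under $\P_j$ is zero. If $\theta\max_ku_k<n$, then by Step~2 the perceived and actual gains from $f_s$ are at least
\[
\sum_k m_ks_k(1-\theta u_k)-\frac1n
\qquad\text{and}\qquad
\sum_k m_ks_k-\frac1n.
\]
So if $\sum_k m_ks_k(1-\theta u_k)>0$, type $\theta$ picks $f_s$ for all large $n$, uniformly in $j$.

If $\theta\min_ku_k<1$, the vectors $s$ satisfying this strict inequality are dense in the feasible set of \eqref{eq:kappa}. If $\theta\min_ku_k>1$, then $\kappa(\theta)=0$. The remaining case has probability zero. Using $s=(1,\dots,1)$ for $B$ and a type-dependent $s$ for $B^+$, Fatou's lemma gives
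\begin{equation}\label{eq:informed}
\liminf_{n\to\infty}\min_jB(\P_j)\ge S(\bar u),
\qquad
\liminf_{n\to\infty}\min_jB^+(\P_j)\ge\E_G[\kappa].
\end{equation}

\medskip\noindent\emph{Step 4: The uninformed principal cannot bundle.}
Let $M$ be any menu with $\E_G[N_M]\ge0$ throughout $\mathcal P(\Pbar)$. This includes every menu that guarantees a share of either benchmark. Under $\P_\emptyset$, no contribution is positive, so $N_M(\theta)=0$ for $G$-almost all $\theta$. Fix such a type with $\theta>1/n$, and let $o^*$ be her choice under $\P_\emptyset$. By (b), $o^*$ is almost surely neutral on $T$. Its optimality then implies $w(o)\le w(o^*)+1/n$ for all $o\in M$.

Let $o_j$, $W_j$, and $N_j$ be her option, perceived gain, and actual gain under $\P_j$. She can still pick $o^*$, and keyed values contribute at most $\sum_k m_k=1$. Hence
\begin{equation}\label{eq:range}
w(o^*)\le W_j\le w(o^*)+1+\frac1n\qquad\text{for all }j.
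\end{equation}
Put $t_k(j)=m_k\min\{s_{kj_k}(o_j),1\}$. By Step~2, $N_j\le\sum_k t_k(j)$.

Consider an index $k$ with $\theta u_k>1$, and let $\beta_k=\min\{\theta u_k,2\}-1>0$. For $j_k<n$, obtain $j'$ from $j$ by raising $j_k$ by one. Passing from $\P_j$ to $\P_{j'}$ makes the context $T_{kj_k}$ blank and the next context active. We track the perceived gain from the fixed option $o_j$. In the first context, it loses a keyed contribution of at most $t_k(j)$ and saves a cost of at least $(1+\beta_k)t_k(j)$ on confident values. In the second, it gains a nonnegative keyed contribution. The total filler contribution falls by at most $1/n$, and nothing else changes. Therefore
\[
W_{j'}-W_j\ge\beta_k\,t_k(j)-\frac1n.
\]
Sum over $j_k=1,\dots,n-1$, holding the other coordinates fixed. The left side telescopes, and \eqref{eq:range} gives $\beta_k\sum_{j_k<n}t_k(j)\le2$. The average of $t_k(j)$ over all $j$ is thus at most $(1+2/\beta_k)/n$.

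Since $N_j\le1$ for every type, we conclude that, for $G$-almost all $\theta$,
\[
\frac1{n^K}\sum_jN_j\ \le\ \sum_{k:\,\theta u_k\le1}m_k
+\sum_{k:\,\theta u_k>1}\min\Big\{m_k,\frac{1+2/\beta_k}{n}\Big\}
+\one(\theta\le1/n).
\]
By dominated convergence, the expectation of the right side tends to $\Phi$. Hence
\begin{equation}\label{eq:uninformed}
\limsup_{n\to\infty}\min_j\E_G[N_j]\le\Phi.
\end{equation}
If $M$ guarantees the share $\alpha$ of $B$, then \eqref{eq:informed} and \eqref{eq:uninformed} give $\alpha S(\bar u)\le\Phi$. For $B^+$, they give $\alpha\E_G[\kappa]\le\Phi$. The portfolio was arbitrary, which proves (i).

\medskip\noindent\emph{Step 5: Finite menus.}
Take $K=1$, $u_1=0$, $n=2$, and $j=2$. By Step~3, $B(\P_j)\ge1/2$ for every choice of $\chi$. The constants $\tau$, $\eta$, and $\pi$ do not depend on $\chi$. Because $X_m$ has no atoms, we can let $\chi$ run through a sequence of independent fair signs on the active context.

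For a fixed algorithm, $f_r^+-f_r^-$ is the inner product of $\chi$ with a fixed bounded function. It tends to zero along the sequence by Bessel's inequality. By dominated convergence, the left side of \eqref{eq:keyed} tends to zero for each option, and hence uniformly over a finite menu. No other contribution is positive. This proves (ii) for $B$, and therefore for $B^+\ge B$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:mandate}]
Use the construction above with $K=1$ and $u_1=u>0$. By Step~2, the menu consisting only of $f_s$ with $s=1$ has gain at least $1-1/n-n\one(\theta u\ge n)$ under $\P_j$. Since $\E_G[\theta]<\infty$, the expectation of this bound tends to one. A menu that guarantees the share $\alpha$ has nonnegative average gain throughout $\mathcal P(\Pbar)$, so \eqref{eq:uninformed} gives $\alpha\le S(u)$. Let $u\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cutoffs}]
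Fix a type and a response rule $a$. By conditional independence, $\E[\ell^*(Y,a(X_h,r),r)|X_m]$ is an affine function of $\P(Y{=}\bad|X_m)$ for each $r$. Picking the smallest of the three functions, with ties broken in a fixed order, defines an algorithm in the stated menu $M$. Hence $W_M=W_F\ge0$, and $M$ is reliable. By the proof of Proposition~\ref{prop:envelope}, $N_M(1/t)$ and $N_F(1/t)$ are subgradients of the same convex function. They therefore agree outside a countable set.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
Fix $\lambda\in(0,1)$. Let $(\gamma,e)$ describe the plan of type $\theta$, and let $(\gamma',e')$ describe the exactly optimal plan of type $\theta/\lambda$. Adding the inequalities
\[
\gamma-\theta e\ge\gamma'-\theta e'-\varepsilon
\qquad\text{and}\qquad
\lambda\gamma'-\theta e'\ge\lambda\gamma-\theta e
\]
gives $\gamma\ge N_F(\theta/\lambda)-\varepsilon/(1-\lambda)$. Since $G$ is concave and $\Nlow_F\ge0$,
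\[
\E_G[N_F(\theta/\lambda)]=\Nlow_F+\int G(\lambda/u)\,\nu_F(du)\ge\lambda\E_G[N_F].
\]
Now set $1-\lambda=\sqrt{\varepsilon/\E_G[N_F]}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:info}]
Proposition~\ref{prop:envelope} and \eqref{eq:sandwich} remain valid if $\Lbar$ is replaced by any constant. Use zero for both agents, so that their gains are $-L$ and $-L'$. The better-informed agent can imitate the other, so her perceived gain is at least as large at every type. Apply the right inequality in \eqref{eq:sandwich} to her and the left one to the other agent.
\end{proof}

\end{document}
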